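# Learning Gittins Index Policies: Regret Lower Bounds and Matching Algorithms

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Many online services build their response step by step: they present an item, observe the reaction, and choose what comes next, until the user leaves. When the $N$ sources of items (the *arms*) are independent finite Markov chains, the best policy ranks them by Gittins index. Feeds with geometric abandonment, Pandora's box and discounted Markovian bandits all have this form. We determine the instance-dependent regret of learning this policy over $T$ sessions, when the possible outcomes of each play are known and their probabilities are not.

We treat two regimes. (a) For every fixed instance, the optimal regret is $(c(\theta)+o(1))\log T$. Although the state space is exponential in $N$, the constant $c(\theta)$ is a sum of $N$ single-arm constants, coupled through one scalar price. (b) Reaching this regime can take exponentially many sessions. We therefore let $N$ grow, with $\log N=o(\log T)$ and arms taken from a fixed finite set of unknown types, and determine the optimal regret up to $o(N\log T)$. It still splits over the arms, but the price now falls with time. One algorithm attains both bounds. It knows $T$, explores at most one arm per session, and runs in polynomial time for arms of bounded size.

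**Keywords:** multi-armed bandits; Gittins index; Pandora's box; learning to rank; regret lower bounds

## 1. INTRODUCTION

The theory of Graves and Lai [2] expresses the best achievable regret of a learning problem as the value of an optimization program, with one variable per policy. For ranking problems this program is huge, and by itself it says little about how to explore. Combes, Magureanu, Proutière and Laroche [1] solved it in the cascade model, for two families of position rewards. In both, it suffices to insert a single doubtful item into the best list. When rewards decrease fast enough, this item goes in the last slot. They conjectured that one item at a time suffices for all decreasing rewards.

Their answer raises two questions. The first concerns its reach. A cascade item is a single coin flip, whereas a source of content usually has a state: how the user reacts to one item determines what the source can offer next. The best decision is then an adaptive policy on an exponentially large state space. Does optimal exploration still split over the sources?

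The second concerns its time scale. Exploring at the bottom of a list is cheap, but users get there with a probability that is exponentially small in the length of the list. This probability disappears in the limit $T\to\infty$. What is the optimal regret when the bottom is out of reach?

We answer both questions for independent Markovian arms, the setting of the Gittins index theorem [3]. Each arm has finitely many states and outcomes. Its graph and rewards are known, and its outcome probabilities are unknown and positive. We make three contributions.

(i) For a fixed instance, the optimal regret constant is $c(\theta)=\sum_i c_i(\lambda^\star)$ (Proposition 1 and Theorem 2). Here $c_i(\lambda)$ depends on arm $i$ alone, played against a known outside option worth $\lambda$. The price $\lambda^\star$ is the lowest index to which an optimally run session can descend. Thus learning decomposes over the arms, as planning does. Ties between indices are allowed.

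(ii) We determine the optimal regret up to $o(N\log T)$ when $N$ may grow, provided that $\log N=o(\log T)$ and the arms come from a fixed finite set of types (Theorems 1 and 2). Around session $e^x$, exploration is priced at the lowest index $\lambda(x)$ that is reached with probability at least $e^{-x}$. A mistake that would affect a fraction $e^{-\xi}$ of the sessions must by then be refuted with information $x-\xi$. For feeds and Pandora's box we obtain closed forms (Proposition 2). The optimal regret can be larger or smaller than $c(\theta)\log T$ by an arbitrary factor.

(iii) We give an algorithm, DIVE (Deep Index VErification), that attains these bounds. It needs the horizon $T$ but not the types. It solves one linear program per arm and explores at most one arm per session. Its time per decision is polynomial in $N$ and $\log T$, with an exponent that depends on the size of a single arm.

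Our sessions end at a random time. Lists with a hard length limit and arbitrary position rewards are not index problems, and we do not settle the conjecture of [1] for them.

## 2. RELATED WORK

Cascading bandits were introduced in [1, 4], and their minimax regret was found, up to logarithms, in [5]. Zhou et al. [6] obtain order-optimal logarithmic regret for a cascade with inspection costs, a special case of our model. For Markovian bandits, Gast, Gaujal and Khun [7] prove $\tilde O(\sqrt T)$ bounds with polynomial dependence on $N$. Bounds of order $\tilde O(\sqrt T)$ are also known for Pandora's box and related problems [8, 9, 10]. To our knowledge, the optimal logarithmic constant had not been determined for either model. The classical results on Markovian rewards [11] compete with the best stationary means, not with the Gittins policy.

Instance-dependent lower bounds for general Markov decision processes involve flow constraints [12] and can be computationally hard to evaluate [13]. General algorithms attain the Graves–Lai bound under regularity conditions [2, 14, 15]. Applied here, they work with the joint state space or the full set of policies. They also target the constant of regime (a), which does not describe regime (b).

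We borrow several ideas. Lemma 1 repackages the proofs of the index theorem by Whittle [16] and Weber [17], in the language of capped values [18]. Our change of measure is that of [19, 2], in the form given in [20]. The scheme of guessing, verifying and recovering follows [21]. Exploring one arm at a time, as late as possible in the session, is the idea behind the algorithm PIE of [1].

## 3. SYSTEM MODEL

### 3.1 Arms, Sessions, and Feedback

An *arm* has a finite set $S$ of states and an initial state $s_0$. Each state has a finite set of outcomes. An outcome $o$ carries a reward $r(o)\in[-1,1]$, a continuation probability $\beta(o)\in[0,1]$, and a successor $n(o)\in S\cup\{\bot\}$, where $\bot$ means that the arm is exhausted. All this is known. The law $\theta_s$ of the outcome in state $s$ is unknown, and may be any probability vector with positive entries. We omit the arm index $i$ when only one arm is discussed.

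A *session* starts with all $N$ arms in their initial states. At each step, the decision maker either quits or plays an arm that is not exhausted. She observes the outcome $o$ and collects $r(o)$. With probability $1-\beta(o)$, the arm *ends the session*. Otherwise it moves to $n(o)$. The other arms do not move, and all draws are independent.

Let $P(s,s')=\sum_{o:n(o)=s'}\theta_s(o)\beta(o)$. A *path* is a sequence of states along which $P$ is positive. We assume:

(A1) Every state is reached by a path from $s_0$.

(A2) No cycle consists only of outcomes with $\beta=1$.

(A3) Every state either has an outcome with $\beta<1$, or has only negative rewards.

By (A2), the number of plays of an arm in a session has geometric tails, uniformly in $\theta$. Taking $\beta$ constant and smaller than one gives the discounted Markovian bandit. Section 5 treats feeds and Pandora's box.

### 3.2 Indices and Regret

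Suppose that an arm is charged a price $\lambda\ge0$ when it ends the session. Let $D(s,\lambda)$ be the largest expected net reward from state $s$, over the stopping rules that play at least once. It is the unique solution of
$$D(s,\lambda)=\sum_o\theta_s(o)\big[r(o)-(1-\beta(o))\lambda+\beta(o)D(n(o),\lambda)^+\big],\tag{1}$$
with $D(\bot,\lambda)=0$. We write $D_{\theta'}$ when the parameter is $\theta'$.

The function $D(s,\cdot)$ is non-increasing and has at most one zero (Lemma 6 in the Appendix). The *index* $g(s)$ is this zero if $D(s,0)\ge0$, and is $D(s,0)$ otherwise. Quitting has index $0$, and an exhausted arm has index $-\infty$. We set
$$\Delta(s,\lambda)=\max\{0,-D(s,\lambda)\}.$$
This quantity is non-decreasing in $\lambda$, and vanishes if and only if $g(s)\ge\lambda$.

Imagine that the whole trajectory of each arm is drawn before the session, up to the point where the arm ends the session or is exhausted. In the first case, the *capped value* $\kappa_i$ is the positive part of the smallest index on the trajectory. In the second case, $\kappa_i=0$. Let $\Lambda_i=\max_{j\ne i}\kappa_j$, with $\Lambda_i=0$ if $N=1$.

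The regret of a session is the optimal expected reward minus the expected reward obtained. We write $R^\pi(T)$ for the total regret of algorithm $\pi$ over $T$ sessions.

**LEMMA 1.** *The regret of a session is the expected sum of non-negative losses, one per decision. Moreover:*

*(a) A decision of maximal index has no loss. If all other arms have index at most $\lambda\ge0$, playing arm $i$ in state $s$ has loss at most $\Delta_i(s,\lambda)$.*

*(b) The regret is at least $\sum_i\mathbb E\big[\sum\Delta_i(s,\Lambda_i)\big]$, where the inner sum runs over the plays of arm $i$ and $s$ is the state played.*

*(c) For each $i$, the regret is at least $\mathbb E[D_i(\bar s,\Lambda_i)^+]$, where $\bar s$ is the state in which arm $i$ is left ($\bar s=\bot$ if it ended the session).*

The proof is in the Appendix.

A *library* is a finite set of arms with specified parameters. An instance is *built from* it if each of its $N$ arms is a copy of one of them. For $T\ge16$, set
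$$\tau=\log T,\qquad \omega=\frac{\tau}{\log(N\tau)}.$$
Limits are taken as $\omega\to\infty$, uniformly over the instances built from a given library. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on the library. A fixed instance with $T\to\infty$ is a special case.

Algorithms may know $T$, but do not know the library. An algorithm is *uniformly good* if $R^\pi(T)\le T^{o(1)}$ for every library.

## 4. MARKOVIAN ARMS

### 4.1 Regret Lower Bound

The *levels* $g_1>\dots>g_J=0$ of an instance are its distinct non-negative indices, including that of quitting. Define
$$q_i(\lambda)=\mathbb P[\kappa_i\le\lambda],\qquad \xi_j=-\sum_{i=1}^N\log q_i(g_j).$$
Then $0=\xi_1\le\dots\le\xi_J\le\infty$. An optimally run session reaches a moment when all indices are at most $g_j$ with probability $e^{-\xi_j}$. Let $x_j=\min(\xi_j,\tau)$ and $x_{J+1}=\tau$.

Now consider one arm and a price $\lambda\ge0$. We need four objects.

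- The *free set* $A(\lambda)$ consists of the states reached from $s_0$ by a path whose states all have index at least $\lambda$.
- The *exit set* $E(\lambda)$ consists of the states outside $A(\lambda)$ that equal $s_0$ or follow a state of $A(\lambda)$ on a path. Their indices are below $\lambda$.
- The set $\mathcal Y(\lambda)$ of *flows* consists of the vectors $y\in\mathbb R_+^S$ that vanish on $A(\lambda)$ and satisfy $y_s\le(yP)_s$ for all $s\notin A(\lambda)\cup E(\lambda)$.
- For $\lambda\le\lambda'$, the *confusing set* $B(\lambda,\lambda')$ consists of the parameters $\theta'$ that equal $\theta$ on $A(\lambda)$ and satisfy $D_{\theta'}(f,\lambda')>0$ for some $f\in E(\lambda')$.

Let $I(\theta,\theta')$ be the vector of Kullback–Leibler divergences $I(\theta_s,\theta'_s)$, $s\in S$.

**THEOREM 1.** *For every uniformly good algorithm $\pi$ and every library, as $\omega\to\infty$,*
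$$R^\pi(T)\ge\sum_{i=1}^N\Phi_i-o(N\log T),$$
*where $\Phi_i$ is the value of the following program for arm $i$:*
$$\begin{aligned}\inf_{y^j\in\mathcal Y(g_j)}\ &\sum_{j=1}^J\langle y^j,\Delta(\cdot,g_j)\rangle\\ \text{s.t. }\ &\langle y^1+\dots+y^j,\ I(\theta,\theta')\rangle\ge x_{j+1}-x_l,\quad\forall\, l\le j\le J,\ \theta'\in B(g_j,g_l).\end{aligned}\tag{2}$$

The flow $y^j$ counts the exploratory plays between sessions $e^{x_j}$ and $e^{x_{j+1}}$. During this period, $g_j$ is the lowest level within reach, and it sets the cost. A parameter in $B(g_j,g_l)$ would change the best decisions in about a fraction $e^{-\xi_l}$ of the sessions or more, which explains the right-hand side. The other arms enter (2) only through the numbers $g_j$ and $x_j$.

We specialize the program in two directions.

*1) A fixed instance.* Let $\lambda^\star$ be the lowest level $g_j$ with $\xi_j<\infty$.

**PROPOSITION 1.** *For a fixed instance, $\sum_i\Phi_i/\log T$ converges to $c(\theta)=\sum_ic_i(\lambda^\star)$ as $T\to\infty$, where*
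$$c_i(\lambda)=\inf\big\{\langle y,\Delta(\cdot,\lambda)\rangle:\ y\in\mathcal Y(\lambda),\ \langle y,I(\theta,\theta')\rangle\ge1\ \ \forall\theta'\in B(\lambda,\lambda)\big\}.$$

In this case, the proof of Theorem 1 uses only the usual hypothesis that $R^\pi(T)=o(T^a)$ for all $a>0$ and all parameters of the given $N$ arms.

*2) Simple arms.* Call an arm *simple* if every state other than $s_0$ has a single outcome. For $0\le x<\tau$, let $j(x)$ be the index $j$ with $x_j\le x<x_{j+1}$, and let $\lambda(x)=g_{j(x)}$.

**PROPOSITION 2.** *For a simple arm $i$, define*
$$K_i(\lambda)=\inf\{I(\theta_{s_0},\theta'_{s_0}):D_{\theta'}(s_0,\lambda)>0\},\qquad n_i(x)=\max_{l:\,g_l>g(s_0)}\frac{(x-\xi_l)^+}{K_i(g_l)},$$
*with $\inf\emptyset=\infty$ and $\max\emptyset=0$. Then*
$$\Phi_i=\int_0^{\log T}\Delta_i(s_0,\lambda(x))\,dn_i(x).$$

### 4.2 An Optimal Algorithm

DIVE guesses the order of the indices from $o(\log T)$ samples per state. It then follows this order, while verifying it as deep in the sessions as the elapsed time permits.

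A *probe* $(f,Z)$, with $f\in Z\subset S$, plays an arm from state $f$ for as long as its state is in $Z$. Let $\varphi_{f,Z}(s)$ be the expected number of plays that it makes in state $s$. The parameters of the algorithm are
$$\eta=\omega^{-1/20},\qquad\varepsilon=\eta^8,\qquad M=\lceil\eta^{-4}\rceil,\qquad h=\tau/M.$$
The *grid* of an arm is the set of its parameters whose entries are positive multiples of $1/\lceil\tau^3\rceil$. To *sample* an arm $n$ times means to run sessions in which only this arm is played, for as long as possible, until each of its states has been played $n$ times.

**Step 1: guess.** Sample each arm $3\lceil\eta\tau\rceil$ times. Let $\hat\theta$ be the empirical law of the first $\lceil\eta\tau\rceil$ outcomes in each state, rounded to the grid. All later outcomes are called *fresh*. Hats denote quantities computed under $\hat\theta$.

Sort the estimated indices of all states, together with $0$ for quitting, and cut the list at every gap larger than $\eta$. Number the blocks from the top. The *rank* $\rho(s)$ is the number of the block of $s$, and $\rho(\bot)=\infty$. Let $\hat J$ be the rank of quitting. Set $\hat g_{\hat J}=0$, and for $l<\hat J$ let $\hat g_l$ be the largest value in block $l$.

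For $l\le\hat J$, define $\hat A_l$, $\hat E_l$ and $\hat\xi_l$ like $A(g_l)$, $E(g_l)$ and $\xi_l$, using $\hat\theta$ and comparing ranks instead of indices. For $1\le k\le M$, set
$$j_k=\max\{l\le\hat J:\hat\xi_l\le(k-1)h\},\qquad z_{k,l}=(kh-\hat\xi_l)^++2h.$$
By convention, $\hat A_{j_0}=\emptyset$. A parameter $\theta'$ of an arm is *$l$-consistent* if
$$|D_{\theta'}(s,\hat g_{\rho(s)})|\le\eta\ \ \forall s\in\hat A_l,\qquad D_{\theta'}(f,\hat g_l)\le\eta\ \ \forall f\in\hat E_l.$$

**Step 2: plan.** For each arm, choose numbers $b_k(f,Z)\ge0$, for $k\le M$ and for the probes with $f\in\hat E_{j_k}$ and $Z\cap\hat A_{j_k}=\emptyset$. They define the sample sizes
$$m_{k,s}=\begin{cases}\eta^{-3}\tau&\text{if }s\in\hat A_{j_{k-1}},\\ \eta\tau+\sum_{k'<k}\sum_{f,Z}b_{k'}(f,Z)\hat\varphi_{f,Z}(s)&\text{otherwise.}\end{cases}$$
The numbers are obtained from the linear program
$$\begin{aligned}\min\ &\sum_{k,f,Z}b_k(f,Z)\langle\hat\varphi_{f,Z},\hat\Delta(\cdot,\hat g_{j_k})\rangle\\ \text{s.t. }\ &\sum_{k,f,Z}b_k(f,Z)\le\tau/\eta,\\ &\langle m_k,I(\hat\theta,\theta')\rangle\ge z_{k,l}\quad\text{for all }k,l\text{ and all grid points }\theta'\text{ that are not }l\text{-consistent}.\end{aligned}\tag{3}$$
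If one of these programs is infeasible, raise an alarm.

**Step 3: verify.** For $k=1,\dots,M$, run epoch $k$ as follows, stopping at the horizon.

- *Test.* Raise an alarm unless every state $s$ has at least $\lceil m_{k,s}\rceil$ fresh outcomes, and the empirical law of the first $\lceil m_{k,s}\rceil$ is within $2\varepsilon$ of $\hat\theta_s$ in sup norm.
- *Play* $\lceil e^{kh}\rceil$ sessions. In each, draw an *explorer* uniformly among the arms. Always take a decision of minimal rank, breaking ties in favor of the explorer.
- *Probe.* At the start of the epoch, $\lceil b_k(f,Z)\rceil$ copies of each probe are pending. Suppose that the explorer is in a state where one of its probes is pending, and all other arms have rank at least $j_k$. Then run that probe before resuming. Do this at most once per session.
- *Count.* A session *reaches* $l$ if, before any probe is run in it, there is a moment when all arms have rank at least $l$. After each session, raise an alarm if for some $l\le\hat J$ more than $e^{z_{k,l}-h}$ sessions of the epoch have reached $l$.

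**Recovery.** After an alarm, sample each arm $\lceil\tau^2\rceil$ more times. Round the empirical laws of these samples to the grid, and follow their index policy until the horizon.

For arms of bounded size, each program (3) has size polynomial in $N$ and $\log T$. Rounding its coefficients to precision $\tau^{-3}$ does not affect the analysis. A decision in Step 3 takes $O(N)$ operations.

**THEOREM 2.** *For every library, as $\omega\to\infty$,*
$$R^{\mathrm{DIVE}}(T)\le\sum_{i=1}^N\Phi_i+O(\omega^{-1/20}N\log T).$$
*In particular, DIVE is uniformly good, and $R^{\mathrm{DIVE}}(T)/\log T\to c(\theta)$ on every fixed instance.*

### 4.3 Proofs: Lower Bounds

#### 4.3.1 Preliminaries

**LEMMA 2.** *Consider one arm and levels $\lambda\le\lambda'$.*

*(a) Every $y\in\mathcal Y(\lambda)$ is a non-negative combination of vectors $\varphi_{f,Z}$ with $f\in E(\lambda)$ and $Z\cap A(\lambda)=\emptyset$. Both $\|y\|_1$ and the sum of the coefficients are $O(\langle y,\Delta(\cdot,\lambda)\rangle)$.*

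*(b) If $y\in\mathcal Y(\lambda')$, setting its entries on $A(\lambda)$ to zero gives a flow in $\mathcal Y(\lambda)$. Its cost at price $\lambda$ is at most the cost of $y$ at price $\lambda'$.*

*(c) If $\theta'\in B(\lambda,\lambda')$, there is a path from $s_0$ to a state of $E(\lambda)$ along which $D_{\theta'}(\cdot,\lambda')>0$. In particular, $B(\lambda,\lambda')\subset B(\lambda,\lambda)$.*

*(d) Some $y^\circ\in\mathcal Y(g_1)$ of cost $O(1)$ satisfies $\langle y^\circ,I(\theta,\theta')\rangle\ge1$ for every $\theta'$ appearing in (2). The value of (2) is positively homogeneous and $O(1)$-Lipschitz in $(x_j)_j$, and $\Phi_i=O(\tau)$.*

*Proof.* (a) Let $Z$ be the support of $y\neq0$. It contains an exit state $f$, since otherwise $y\le yP\le yP^2\le\cdots\to0$. Subtract from $y$ the largest multiple of $\varphi_{f,Z}$ that keeps it non-negative. We have $\varphi_{f,Z}=\varphi_{f,Z}P$ on $Z\setminus\{f\}$, so the result is a flow with smaller support, and we iterate. Each probe has expected length $O(1)$ and cost at least $\Delta(f,\lambda)=\Omega(1)$.

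(b) A state outside $A(\lambda)\cup E(\lambda)$ is also outside $A(\lambda')\cup E(\lambda')$, and has no predecessor in $A(\lambda)$. Its constraint is therefore preserved. The claim on costs follows from the monotonicity of $\Delta$.

(c) At price $\lambda'$, playing from $s_0$ while the state is in $A(\lambda')$ earns $D(s_0,\lambda')^+$ under both parameters. With positive probability, this rule stops in a state $f$ with $D_{\theta'}(f,\lambda')>0$. Hence $D_{\theta'}(s_0,\lambda')^+>D(s_0,\lambda')^+$.

The rule that plays while $D_{\theta'}(\cdot,\lambda')>0$ is optimal under $\theta'$. It must sometimes play outside $A(\lambda)$, for otherwise it would earn the same amount under $\theta$. The first such state lies in $E(\lambda)$.

(d) A confusing parameter raises some $D(f,g_l)$ by at least $\Delta(f,g_l)=\Omega(1)$. By Lemma 6 and Pinsker's inequality,
$$\|I(\theta,\theta')\|_1=\Omega(1).\tag{4}$$
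The vector $I(\theta,\theta')$ vanishes on $A(g_1)$. By (A1), the flow $\sum_{f\in E(g_1)}\varphi_{f,S\setminus A(g_1)}$ is positive outside $A(g_1)$, so a multiple of it can serve as $y^\circ$. Homogeneity is clear. Adding $\delta y^\circ$ to $y^1$ increases all left-hand sides in (2) by at least $\delta$, which gives the other claims. □

#### 4.3.2 Proof of Theorem 1

Let $L_i$ be the term of arm $i$ in Lemma 1(b), summed over the $T$ sessions. Since $R^\pi(T)\ge\sum_iL_i$, it is enough to prove that $L_i\ge\Phi_i-o(\tau)$ uniformly.

Suppose not. Then there are $\delta_0>0$ and a sequence of instances, horizons and arms $i$, with $\omega\to\infty$, along which $L_i\le\Phi_i-\delta_0\tau$. Passing to a subsequence, we may assume that the type of arm $i$ and the levels are constant, and that $x_j/\tau\to a_j$ for all $j$.

Call $j$ *active* if $a_j<a_{j+1}$. Fix $\delta>0$ smaller than all these positive differences. For active $j$, let $t_j=\lfloor T^{a_{j+1}-\delta}\rfloor$. Window $j$ consists of the sessions up to $t_j$ that belong to no earlier window. For $s\notin A(g_j)$, let $\tau y^j_s$ be the expected number of plays of arm $i$ in state $s$ during window $j$. All other entries, and all $y^j$ with $j$ inactive, are zero. A state is played at most as often as it is entered, so $y^j\in\mathcal Y(g_j)$.

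*Cost.* We claim that
$$\sum_j\langle y^j,\Delta(\cdot,g_j)\rangle\le L_i/\tau+o(1).\tag{5}$$
A play in window $j$ contributes at least $\Delta(s,g_j)$ to $L_i$ unless $\Lambda_i<g_j$. This cannot happen for $j=J$, so let $j<J$.

If $q_i(g_{j+1})=0$, all states of arm $i$ lie in $A(g_j)$, and $y^j=0$. Otherwise $q_i(g_{j+1})=\Omega(1)$, and
$$\mathbb P[\Lambda_i<g_j]=e^{-\xi_{j+1}}/q_i(g_{j+1})=O(e^{-x_{j+1}}).$$
The trajectory of arm $i$ is independent of $\Lambda_i$ and has expected length $O(1)$. The expected number of exceptional plays is therefore $O(t_je^{-x_{j+1}})=o(1)$. This proves (5).

By (5) and Lemma 2(a,d), the flows $y^j$ are bounded. We may thus assume that they converge to flows $\bar y^j$.

*Information.* Fix an active $j$, an index $l\le j$, and $\theta'\in B(g_j,g_l)$. Let $\mathbb P'$ refer to the instance in which arm $i$ has parameter $\theta'$. This instance is built from a fixed enlarged library, so its regret is at most $T^{o(1)}$.

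Let $W$ count the sessions up to $t_j$ in which arm $i$ is played outside $A(g_j)$. The flows are bounded, so $\mathbb E[W]=O(\tau)$.

Call a session *critical* if $\Lambda_i\le g_l$ and the trajectory of arm $i$ starts with the path of Lemma 2(c). Under $\mathbb P'$, the number of critical sessions up to $t_j$ is binomial, with mean
$$\mu\ge T^{a_{j+1}-\delta-a_l-o(1)}.$$
Here we used $a_l<1$, so that $\xi_l=x_l$ eventually. The exponent has a positive limit.

If a critical session is not counted by $W$, arm $i$ is left in a state $\bar s$ of the path. There $D_{\theta'}(\bar s,\Lambda_i)\ge D_{\theta'}(\bar s,g_l)$, which is at least a positive constant. By Lemma 1(c), the expected number of such sessions under $\mathbb P'$ is at most $T^{o(1)}$.

Let $\mathcal E=\{W<\mu/4\}$. The inequalities of Chebyshev and Markov give
$$\mathbb P'[\mathcal E]\le T^{o(1)}/\mu,\qquad\mathbb P[\mathcal E]\to1.$$
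By the chain rule, the divergence between the two laws of the first $t_j$ sessions equals $\tau\langle y^1+\dots+y^j,I(\theta,\theta')\rangle$. By data processing, it is at least $\mathbb P[\mathcal E]\log(1/\mathbb P'[\mathcal E])-\log2$. Hence
$$\langle\bar y^1+\dots+\bar y^j,I(\theta,\theta')\rangle\ge a_{j+1}-a_l-\delta.\tag{6}$$

Inequality (6) also holds for inactive $j$. If no index in $[l,j]$ is active, its right-hand side is negative. Otherwise, let $j'$ be the last active one. Then $a_{j+1}=a_{j'+1}$ and $B(g_j,g_l)\subset B(g_{j'},g_l)$, so (6) for $j'$ applies.

Adding $\delta y^\circ$ to $\bar y^1$ thus gives a feasible point of (2) with $(a_j)_j$ in place of $(x_j)_j$. By Lemma 2(d) and (5), $\lim\Phi_i/\tau\le\liminf L_i/\tau+O(\delta)$. This is a contradiction for small $\delta$. □

#### 4.3.3 Proofs of Propositions 1 and 2

For Proposition 1, write $\lambda^\star=g_{j^\star}$. Then $x_j/\tau$ tends to $0$ for $j\le j^\star$, and equals $1$ for $j>j^\star$. By Lemma 2(d), it suffices to solve (2) at this limit.

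Only the constraints with $l\le j^\star\le j$ have a positive right-hand side. By Lemma 2(c), they all follow from those with $l=j=j^\star$. By Lemma 2(b), the flows $y^1,\dots,y^{j^\star}$ can be merged into one flow of $\mathcal Y(\lambda^\star)$, without increasing the cost or changing the left-hand sides of these constraints. The value is therefore $c_i(\lambda^\star)$.

For Proposition 2, only $s_0$ carries information, and we may set all other entries of the flows to zero. If $g_j\le g(s_0)$, the confusing sets $B(g_j,g_l)$ are empty and $\Delta(s_0,g_j)=0$. If $g_j>g(s_0)$, then $A(g_j)=\emptyset$ and $E(g_j)=\{s_0\}$, and the constraints read $y^1_{s_0}+\dots+y^j_{s_0}\ge n_i(x_{j+1})$. The unit costs $\Delta(s_0,g_j)$ are non-increasing in $j$, so it is optimal to meet all these constraints with equality. This gives the integral. □

### 4.4 Proof: Regret Upper Bound for DIVE

#### 4.4.1 Preliminaries

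Throughout, $\omega$ is large enough. Call a quantity *negligible* if it is eventually smaller than every fixed power of $1/(N\tau)$. Since $\eta^{17}\tau=\omega^{3/20}\log(N\tau)$ and $h\sim\eta^4\tau$, both $e^{-\Omega(\eta^{17}\tau)}$ and $e^{-\Omega(h)}$ are negligible.

Let $\mathcal G$ be the event that $\|\hat\theta-\theta\|_\infty\le\varepsilon$ for all arms. By Hoeffding's inequality, its complement has negligible probability.

On $\mathcal G$, all indices are estimated within $O(\varepsilon)$ by Lemma 6. The blocks are then exactly the classes of equal true index. Consequently $\hat J=J$, $\hat A_l=A(g_l)$, $\hat E_l=E(g_l)$, and decisions of minimal rank have no loss.

Moreover, a probability $q_i(g_l)$ that equals $0$ or $1$ is determined by the graph and the ranks, and is estimated exactly. The others are bounded away from $0$ and $1$. Thus $\hat\xi_l=(1+O(\varepsilon))\xi_l$ on $\mathcal G$, and
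$$|\hat\xi_l-\xi_l|\le h/2\quad\text{whenever }\min(\xi_l,\hat\xi_l)\le2\tau.\tag{7}$$

The next three lemmas show that the plan is cheap, that false alarms are rare, and that wrong guesses are caught in time.

**LEMMA 3.** *On $\mathcal G$, program (3) is feasible, and the probes of arm $i$ have expected total loss at most $\Phi_i+O(\eta\tau)$.*

*Proof.* Take a feasible point of (2) of cost at most $\Phi_i+1$. For $0\le x<\tau$ and $j=j(x)$, set
$$Y(x)=y^1+\dots+y^{j-1}+\frac{x-x_j}{x_{j+1}-x_j}\,y^j,$$
and let $Y(x)=0$ for $x<0$. Interpolating between the constraints for $j-1$ and $j$ (the former being trivial when $l=j$) gives
$$\langle Y(x),I(\theta,\theta')\rangle\ge x-\xi_l\qquad\forall\,l\le j(x),\ \theta'\in B(g_{j(x)},g_l).\tag{8}$$

By (7), $j((k-2)h)\le j_k$ for $k\ge2$. So $Y((k-2)h)-Y((k-3)h)$ is a non-negative combination of flows $y^j$ with $j\le j_k$. Set its entries on $A(g_{j_k})$ to zero and decompose it into probes, using Lemma 2(a,b). Let $b_k$ be the coefficients. Their total is $O(\tau)$, which is below $\tau/\eta$. Since $\hat\varphi=\varphi+O(\varepsilon)$, the objective of (3) is at most $\Phi_i+1+O(\varepsilon\tau)$, and
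$$m_{k,s}\ge Y_s((k-3)h)+\eta\tau/2\qquad\forall s\notin A(g_{j_{k-1}}).\tag{9}$$

Now fix $k$, $l$, and a grid point $\theta'$ that is not $l$-consistent. Writing the divergence as cross-entropy minus entropy shows that
$$I(\hat\theta_s,\theta'_s)\ge(1-O(\varepsilon))I(\theta_s,\theta'_s)-O(\varepsilon).$$
Also $\varepsilon\|m_k\|_1=O(\eta^5\tau)=o(h)$. It therefore suffices to prove
$$\langle m_k,I(\theta,\theta')\rangle\ge z_{k,l}+h.\tag{10}$$
Put $j=j_{k-1}$. We distinguish three cases.

*Case 1: $z_{k,l}\le6h$.* The true parameter meets the consistency conditions with $O(\varepsilon)$ in place of $\eta$. Hence $\|\theta'-\theta\|_\infty=\Omega(\eta)$. All entries of $m_k$ are at least $\eta\tau$, so the left side of (10) is $\Omega(\eta^3\tau)$. This exceeds $7h$.

*Case 2: $\|\theta'_s-\theta_s\|_\infty>\eta^{5/4}$ for some $s\in\hat A_j$.* The left side of (10) is $\Omega(\eta^{-1/2}\tau)$, and the right side is $O(\tau)$.

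*Case 3: neither of the above.* Then $\hat\xi_l<(k-4)h$. With $x=(k-3)h$, (7) gives $l\le j(x)\le j$. Let $\theta''$ equal $\theta$ on $A(g_j)$ and $\theta'$ elsewhere. We claim that $\theta''\in B(g_j,g_l)$.

If not, then $D_{\theta''}(f,\lambda)\le0$ for all $f\in E(g_l)$ and $\lambda\ge g_l$. For such $\lambda$, the functions $D_{\theta''}$ and $D$ solve the same equations (1) on $A(g_l)$, so they coincide there. Thus $\theta''$ meets the consistency conditions with error $O(\varepsilon)$, and $\theta'$ meets them with error $O(\eta^{5/4})<\eta$. This contradicts the choice of $\theta'$.

Hence $\theta''\in B(g_j,g_l)\subset B(g_{j(x)},g_l)$. By (9), (8) and (4),
$$\langle m_k,I(\theta,\theta')\rangle\ge\langle m_k,I(\theta,\theta'')\rangle\ge(k-3)h-\xi_l+\Omega(\eta\tau).$$
Since $h=o(\eta\tau)$, (10) follows, and the program is feasible.

Finally, when a probe is run in epoch $k$, all other arms have index at most $g_{j_k}$. By Lemma 1(a), its expected loss is at most $\langle\varphi_{f,Z},\Delta(\cdot,g_{j_k})\rangle$. This is within $O(\varepsilon)$ of its coefficient in (3). For an optimal solution of (3), these errors sum to $O(\varepsilon\tau/\eta)$, and rounding up adds $O(M)$. Both are $O(\eta\tau)$. □

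**LEMMA 4.** *Given $\mathcal G$, the probability of an alarm is negligible.*

*Proof.* Condition on $\hat\theta$. There are polynomially many checks in $N\tau$, so we may treat each one separately.

*Counts.* A session reaches $l$ only if all capped values are at most $g_l$. By (7), the expected count in epoch $k$ is at most $2e^{kh-\xi_l}\le2e^{z_{k,l}-3h/2}$. By Markov's inequality, the limit is exceeded with probability at most $2e^{-h/2}$.

*Frequencies.* Each empirical law is based on at least $\eta\tau$ outcomes. It is within $\varepsilon$ of $\theta_s$, and so within $2\varepsilon$ of $\hat\theta_s$, except with probability $O(e^{-2\eta^{17}\tau})$.

*Sample sizes.* Consider epoch $k$, the level $\lambda=g_{j_k}$, an arm $i$, and a state $s\in A(\lambda)\cup E(\lambda)$. Call a session *favorable* if three conditions hold: $i$ is the explorer, $\Lambda_i\le\lambda$, and the trajectory of $i$ starts with a fixed path to $s$ through $A(\lambda)$.

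In a favorable session, $s$ is played if it is free. If it is an exit state, a probe is run from it unless none is pending. Sessions are favorable independently, with probability $\Omega(e^{-\xi_{j_k}}/N)$. By (7), the epoch contains $\Omega(e^{h/2}/N)$ favorable sessions on average, and more than $\tau^2$ except with negligible probability. In that case all planned probes are run, and every free state receives enough outcomes.

For a state that is not free, the probes before epoch $k$ contribute a sum of $O(\tau/\eta)$ independent non-negative variables with bounded second moments. The mean of this sum is at least $m_{k,s}-\eta\tau-O(\varepsilon\tau/\eta)$. By the standard lower-tail bound for non-negative variables, the sum falls more than $\eta\tau/2$ below its mean with probability $e^{-\Omega(\eta^3\tau)}$. Step 1 supplies $2\eta\tau$ further fresh outcomes, which covers the difference. □

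**LEMMA 5.** *Consider the decisions of Step 3 that are not preceded by the start of a probe in the same session. Given any value of $\hat\theta$, their expected total loss is negligible.*

*Proof.* Let $\gamma$ be the smallest distance between distinct values among $0$ and the indices of the library (take $\gamma=1$ if there is only one value). Let $\theta^\circ$ be $\theta$ rounded to the grid. By the monotonicity of $D$ in $\lambda$ and its continuity in $\theta$, for all $\lambda\ge0$,
$$D_{\theta^\circ}(s,\lambda)\le\eta\ \Rightarrow\ g(s)<\lambda+\tfrac\gamma2,\qquad D_{\theta^\circ}(s,\lambda)\ge-\eta\ \Rightarrow\ g(s)>\lambda-\tfrac\gamma2.\tag{11}$$

Let $l$ be the smallest index such that $\theta^\circ$ is not $l$-consistent for some arm $i$. Put $l=\hat J+1$ if there is none.

Consider a decision of rank $\rho<l$ in a session where all earlier decisions had rank below $l$ and no probe has started. Every arm is exhausted or in $\hat A_{l-1}\cup\hat E_{l-1}$. By $(l-1)$-consistency and (11), the decision has true index above $\hat g_\rho-\gamma/2$, while every available decision has true index below $\hat g_\rho+\gamma/2$. The decision therefore has maximal index, and no loss. This settles the case $l=\hat J+1$.

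If $l\le\hat J$, losses occur only after the session reaches $l$. From any state, the expected loss in the rest of a session is $O(N)$. At most $2e^{z_{k,l}-h}$ sessions of epoch $k$ reach $l$, and the epoch takes place only if arm $i$ passes its test.

The probability that $n$ draws from $\theta_s$ have empirical law $p$ is at most $e^{-nI(p,\theta_s)}$. If $\|p-\hat\theta_s\|_\infty\le2\varepsilon$, the continuity of entropy gives
$$I(p,\theta_s)\ge I(\hat\theta_s,\theta^\circ_s)-O(\varepsilon\log(1/\varepsilon)).$$
The sample sizes are $O(\eta^{-3}\tau)$, so there are $\tau^{O(1)}$ possible tuples of empirical laws. The fresh outcomes are independent of $\hat\theta$. By the constraint of (3) for $\theta^\circ$, the test is passed with probability at most
$$\tau^{O(1)}\exp\big(-z_{k,l}+O(\eta^5\tau\log(1/\eta))\big)=e^{-z_{k,l}+o(h)}.$$
The expected total loss is thus at most $O(NM)e^{-h+o(h)}$. □

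#### 4.4.2 Proof of Theorem 2

Losses are non-negative, so stopping at the horizon can only reduce their sum.

Step 1 takes $O(N\eta\tau)$ sessions in expectation. Each has regret $O(1)$, because only one arm is played and the optimal reward is at most $g_1$.

The sampling in the recovery costs $O(N\tau^2)$ in the same way. Its estimated indices are all within less than $\gamma/2$ of the true ones, except with probability $O(Ne^{-\Omega(\tau^2)})$. When they are, the resulting policy is optimal. Otherwise it loses $O(NT)$. The expected cost of a recovery is therefore $O(N\tau^2)$.

On $\mathcal G$, only probes incur losses in Step 3. By Lemma 3, they cost at most $\sum_i\Phi_i+O(N\eta\tau)$. By Lemma 4, the recovery adds $o(1)$.

Outside $\mathcal G$, there are $O(N\tau/\eta)$ probes. Each costs $O(N)$ together with the rest of its session. With Lemma 5 and the recovery, the conditional regret after Step 1 is polynomial in $N\tau$. This event has negligible probability, so it contributes $o(1)$.

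Summing proves the bound. It implies $R^{\mathrm{DIVE}}(T)=O(N\tau)=T^{o(1)}$, so DIVE is uniformly good. The last claim follows from Theorem 1 and Proposition 1. □

## 5. PANDORA'S BOX AND FEEDS

### 5.1 Pandora's Box

In Weitzman's problem [22], opening box $i$ costs $p_i\in(0,1]$ and reveals a prize $v_i$. We take $v_i$ to have a known finite support in $[0,1]$. Claiming a revealed prize ends the session. A box is a simple arm with
$$D(s_0,\lambda)=\mathbb E(v_i-\lambda)^+-p_i.$$
Let $\sigma_i$ be its index, and $\underline v_i$ its smallest possible prize. Proposition 1 gives
$$\lambda^\star=\max_i\big(\min(\sigma_i,\underline v_i)\big)^+,\qquad c(\theta)=\sum_{i:\,\sigma_i<\lambda^\star}\frac{p_i-\mathbb E(v_i-\lambda^\star)^+}{K_i(\lambda^\star)}.$$
A doubtful box is thus compared with the value that the search secures in the worst case. It should be opened in the sessions where the better boxes have disappointed.

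### 5.2 Feeds

An item of relevance $u$ is clicked with probability $u$, which earns one unit and ends the session. After a skip, the user stays with known probability $\beta\in(0,1)$. An *inexhaustible source* behaves in the same way, but can be played again. Both have index $G(u)=u/(1-\beta+\beta u)$. For $v>u$,
$$\Delta(s_0,G(v))=w(v)(v-u),\qquad K(G(v))=I(u,v),\qquad\text{where } w(v)=\frac{1-\beta}{1-\beta+\beta v}.$$

Take $m$ items of relevance $a$, one inexhaustible source of relevance $b<a$, and $n\ge m$ weak items of relevance $u<b$. Then
$$c(\theta)=n\,w(b)\frac{b-u}{I(u,b)},$$
which has the form of the last-slot constant of [1].

Now let $m$ grow proportionally to $\log T$, with $\log n=o(\log T)$. Set
$$\xi=m\log\frac1{\beta(1-a)},\qquad \xi'=\frac{I(u,a)}{I(u,a)-I(u,b)}\,\xi.$$
By Proposition 2, the optimal regret per weak item is, up to $o(\log T)$, piecewise linear in $\log T$:

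| Range of $\log T$ | Slope | Weak items are shown | They are tested against |
|---|---|---|---|
| $[0,\xi]$ | $w(a)(a-u)/I(u,a)$ | among the top items | $a$ |
| $[\xi,\xi']$ | $w(b)(b-u)/I(u,a)$ | below the top items | $a$ |
| $[\xi',\infty)$ | $w(b)(b-u)/I(u,b)$ | below the top items | $b$ |

Only the last slope is visible for a fixed instance as $T\to\infty$. It diverges as $b\downarrow u$, while the first slope does not change. For $\log T\le\xi$, the optimal regret can therefore be an arbitrarily small fraction of $c(\theta)\log T$. Conversely, if the inexhaustible source is removed, then $c(\theta)=0$, yet the optimal regret is of order $N\log T$ in the same range.

## 6. CONCLUSION

For independent finite Markovian arms with known supports, the cost of learning the Gittins policy is a sum of single-arm costs, and exploring one arm per session is asymptotically optimal. The arms interact only through the level to which sessions descend. Following this level over time also gives the optimal regret of large systems with finitely many types, before the classical limit applies.

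Three questions remain open. One is whether the same law holds when many indices are close but distinct. Another is whether it can be attained without knowing the horizon. The last is the complexity of program (2) as a function of the size of a single arm.

## APPENDIX

## A. SUPPORTING LEMMAS

The facts below are classical [16, 17, 18]. We prove them in our notation.

**LEMMA 6.** *The function $D(s,\cdot)$ is convex, non-increasing and 1-Lipschitz. It is eventually negative and has at most one zero. For $\lambda$ in a bounded set, $D$ is Lipschitz in $\theta$, uniformly over all parameters. For fixed $\theta$, a small perturbation of size $\varepsilon$ changes each index by $O(\varepsilon)$.*

*Proof.* The function $D(s,\cdot)$ is a supremum of affine functions with slopes in $[-1,0]$. Subtracting equations (1) for two parameters gives
$$|D-D_{\theta'}|\le O\big((1+\lambda)\|\theta-\theta'\|_\infty\big)+P|D-D_{\theta'}|.$$
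Iterating and using (A2) proves the Lipschitz bound in $\theta$.

Suppose that $\max_sD(s,\lambda)\ge0$. At a maximizing state, (1) gives $\sum_o\theta_s(o)[r(o)-(1-\beta(o))\lambda]\ge0$. By (A3), this fails for large $\lambda$. A convex non-increasing function that is eventually negative has at most one zero, and its one-sided slopes there are negative. The last claim follows. □

**LEMMA 7.** *Start an arm in state $s$, and let $\kappa$ be its capped value. Under any stopping rule, the expected reward is at most $\mathbb E[\kappa\,\mathbf 1\{\text{the arm ends the session}\}]$. Moreover, $D(s,\lambda)^+=\mathbb E(\kappa-\lambda)^+$ for all $\lambda\ge0$.*

*Proof.* Let $s_n$ be the state after $n$ plays, and $\nu_n$ the positive part of the smallest index seen up to and including $s_n$. Charge $\nu_n$ if the play in $s_n$ ends the session. Consider the net reward so far, plus $D(s_n,\nu_n)^+$ if the session is still running. This process starts at $0$.

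If $\nu_{n+1}<\nu_n$, then $D(s_{n+1},\cdot)^+$ vanishes at both prices. So by (1), the process is a supermartingale, and it is a martingale while the indices played are non-negative. Optional stopping gives the first claim.

For the second, stop at the first state of index at most $\lambda$. This rule is optimal at price $\lambda$, and the term $D(s_n,\nu_n)^+$ vanishes when it stops. It ends the session exactly when $\kappa>\lambda$. Its expected reward is therefore $\mathbb E[\kappa\mathbf 1\{\kappa>\lambda\}]$, and its expected charge at price $\lambda$ is $\lambda\mathbb P[\kappa>\lambda]$. □

**Proof of Lemma 1.** In a given joint state, let $\kappa'_j$ be the capped value of the remaining trajectory of arm $j$. Let $\Lambda'_i=\max_{j\ne i}\kappa'_j$ and $U=\mathbb E\max_j\kappa'_j$. By Lemma 7 and independence,
$$U=\mathbb E[\Lambda'_i+D_i(s,\Lambda'_i)^+],$$
where $s$ is the state of arm $i$. By (1), playing arm $i$ and then receiving the new value of $U$ (zero if the session ends) yields $\mathbb E[\Lambda'_i+D_i(s,\Lambda'_i)]$.

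Define the loss of this play as the difference, $\mathbb E\Delta_i(s,\Lambda'_i)$, and the loss of quitting as $U$. By telescoping, the initial value of $U$ minus the expected reward equals the expected sum of the losses.

If the other arms have index at most $\lambda\ge0$, then $\Lambda'_i\le\lambda$. This gives the bound in (a), and shows that plays of maximal index have no loss. Quitting has no loss when all indices are at most $0$. Hence $U$ is the optimal value, and (a) is proved. Part (b) follows from $\Lambda'_i\ge\Lambda_i$.

For (c), apply Lemma 7 to each arm $j\ne i$, conditionally on the other trajectories. At most one arm ends the session, so these arms together earn at most $\mathbb E[\Lambda_i\mathbf 1\{i\text{ does not end the session}\}]$. The regret is thus at least
$$\mathbb E[D_i(s_0,\Lambda_i)^+]-\mathbb E\big[\text{reward of arm }i-\Lambda_i\mathbf 1\{i\text{ ends the session}\}\big].$$
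Condition on the trajectories of the other arms. By (1), the net reward of arm $i$ at price $\Lambda_i$, plus $D_i(\cdot,\Lambda_i)^+$ at its current state, is a supermartingale. Optional stopping gives (c). □
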